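# LADDER: Paying Only for Near-Critical Values in Federated Learning with Heterogeneous Data and Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping is the usual tool for $(L_0,L_1)$-smooth losses, whose curvature may grow with the gradient. The general guarantees for such losses, from the federated algorithm EPISODE to the recent worst-case optimal rate, are proportional to the initial gap $\Delta$. They charge every unit of descent as if the gradient were already as small as the target $\epsilon$. We show that, with no further assumption, $\Delta$ can be replaced scale by scale with the measure of the values that the loss takes where its gradient is small. Our algorithm, LADDER, attains this bound under arbitrary heterogeneity without knowing that measure. Its expected number of communication rounds is at most a constant times the worst-case optimal rate. On losses with a bounded initial sublevel set, it achieves linear speedup in $o(1/\epsilon)$ rounds if the loss is analytic, and in $O(\log(1/\epsilon))$ rounds if its critical points are nondegenerate. The corresponding bounds are $O(\epsilon^{-3})$ for EPISODE and $O(\epsilon^{-2})$ for the best later method. We also prove a lower bound for all randomized algorithms and essentially every profile of near-critical values. For smooth losses it matches our noise-free term up to a constant, and our noise term up to at most a logarithm.

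## 1 Introduction

Zhang et al. (2020a) explained the success of gradient clipping through a relaxed smoothness condition, $\|\nabla^2 f\|\le L_0+L_1\|\nabla f\|$. Crawshaw, Bao and Liu (2023a) brought this condition to Federated Learning (FL) with heterogeneous data. Suppose that $N$ clients each compute $I$ stochastic gradients per round, with noise at most $\sigma$. Their algorithm EPISODE finds an $\epsilon$-stationary point in
$$
O\left(\frac{\Delta(L_0+L_1(\kappa+\sigma))}{\epsilon^2}\Big(1+\frac{\sigma}{\epsilon}\Big)+\frac{\Delta L_0\sigma^2}{NI\epsilon^4}\right)\tag{1}
$$
rounds, provided $\epsilon\lesssim L_0/(\rho L_1)$. Here $\kappa$ and $\rho$ measure heterogeneity.

The worst case is now well understood. Liang and Luo (2026) proved that minibatch normalized SGD has optimal oracle complexity. Pooling the gradients of a round into one oracle call turns their result into a federated bound of $O(\Delta W(\epsilon))$ rounds, where
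$$
W(a)=\Big(\frac{L_0}{a^2}+\frac{L_1}{a}\Big)\Big(1+\frac{\sigma^2}{NIa^2}\Big).
$$

One can read $W(a)$ as the price of a unit of descent at gradient norm $a$. The bound $\Delta W(\epsilon)$ pays the highest price on the whole gap. Yet that price is due only at values that $f$ takes at points with gradient norm about $\epsilon$, and such values can be rare even when $f$ has many saddles and local minima.

In this work we bound the communication complexity through $\Delta_f(a)$, the measure of the set of values below $f(x_0)$ attained at points with $\|\nabla f\|\le a$. Table 1 compares the results. Our contributions are as follows.

- We introduce LADDER and prove a bound in terms of $\Delta_f(\epsilon),\Delta_f(2\epsilon),\Delta_f(4\epsilon),\dots$ (Theorem 1). It holds for every $\epsilon$ and requires no bound on heterogeneity. The algorithm stops by itself and returns a single verified point.
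- We show that the bound is always $O(\Delta W(\epsilon))$, and that with restarts the cost is $o(W(\epsilon))$ on every fixed instance (Corollary 1). For analytic losses with a bounded initial sublevel set, both the rounds and the samples improve by more than a factor $1/\epsilon$. With nondegenerate critical points, logarithmically many rounds suffice (Proposition 1).
- We prove a lower bound for each prescribed profile (Theorem 2). It covers arbitrary randomized algorithms with local updates, under almost surely bounded noise and with $\kappa=0$, $\rho=3$.

**Table 1.** Communication rounds, up to constants, with $a_j=2^j\epsilon$. Our bounds are on expected rounds. Rows marked † assume a bounded initial sublevel set, and their constants depend on $f$.

| Method | Setting | Rounds |
|---|---|---|
| EPISODE (Crawshaw et al., 2023a) | bounded heterogeneity, small $\epsilon$ | (1) |
| Normalized SGD (Liang and Luo, 2026) | general | $\Delta W(\epsilon)$ |
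| LADDER | general | $\sum_{j\ge0}\Delta_f(a_j)\big(\frac{L_0}{a_j^2}+\frac{L_1}{a_j}\big)\big(1+\frac{(j+1)\sigma^2}{NIa_j^2}\big)$ |
| LADDER | analytic† | $\epsilon^{\alpha-2}+\frac{\sigma^2}{NI}\epsilon^{\alpha-4}$ for some $\alpha\in(1,2)$ |
| LADDER | nondegenerate critical points† | $\log\frac1\epsilon+\frac{\sigma^2}{NI\epsilon^2}$ |
| Lower bound | class $\Delta_f\le\Phi$ | $\sum_{j\ge0}\Phi(a_j)\frac{L_0}{a_j^2}\big(1+\frac{\sigma^2}{NIa_j^2}\big)$ |

## 2 Related Work

**Gradient Clipping.** The analysis of Zhang et al. (2020a) was sharpened by Zhang et al. (2020b), whose soft clipping step we use. Liu and Zhou (2025) and Liang and Luo (2026) treat normalized methods under heavy-tailed noise, a weaker noise assumption than ours. Their bounds are worst-case bounds in $\Delta$. Choosing the batch size from the observed gradient norm follows Byrd et al. (2012), and validating a candidate with fresh samples follows Ghadimi and Lan (2013).

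**Federated Learning.** Under relaxed smoothness, Liu et al. (2022) study homogeneous clients. Crawshaw et al. (2023a, 2023b) add heterogeneity and client sampling. Demidovich et al. (2025) study local steps with reshuffling, and Luo et al. (2026) study decentralized networks. Yu and Jin (2019) obtain linear speedup in logarithmically many rounds under a global Polyak–Łojasiewicz (PL) condition, which excludes saddles and non-global minima.

**Landscape-Dependent Rates.** Near-critical values were studied by Yomdin (1983). Reparametrizing function values by the least slope on each level set is the idea behind the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Bolte et al., 2010), and our potential is of this kind. The closest stochastic result we know is by Fatkhullin et al. (2022). For smooth losses with $f-f^*\lesssim\|\nabla f\|^\alpha$ globally, they obtain a sample complexity corresponding to our $\epsilon^{\alpha-4}$. We assume no such inequality and need no exponent as input. Gratton et al. (2024) show that deterministic steepest descent needs $o(\epsilon^{-2})$ steps on each fixed function. Corollary 1 is a stochastic counterpart.

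**Lower Bounds.** Our construction builds on four earlier ideas: chains of hidden directions (Carmon et al., 2020), hiding the next link in noise (Arjevani et al., 2023), giving alternate links to different machines (Arjevani and Shamir, 2015; Patel et al., 2022), and shrinking the links to obtain PL functions (Yue et al., 2023). Our contribution is a bound for general profiles. We claim no priority for the constant profile, where it reduces to the familiar worst-case rate.

## 3 Problem Setup and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The objective is $f=\frac1N\sum_{i=1}^Nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is differentiable, and $f^*=\inf f$. In one *round*, each client $i$ makes at most $I$ possibly adaptive queries to its oracle $g_i(x;\xi)$, using a fresh independent $\xi$ each time. The clients then communicate. The number of rounds $R$ may be random.

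**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. A twice differentiable $f$ is $(L_0,L_1)$-smooth if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$.

**Assumption 1.**

(i) $f$ is $(L_0,L_1)$-smooth, with $L_0>0$ and $L_1\ge0$.

(ii) $f(x_0)-f^*\le\Delta<\infty$.

(iii) For all $i$ and $x$, $\mathbb E\,g_i(x;\xi)=\nabla f_i(x)$, and $\|g_i(x;\xi)-\nabla f_i(x)\|\le\sigma$ almost surely.

**Remark:** Crawshaw et al. (2023a) assume (ii), (iii), relaxed smoothness of each $f_i$, and $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$. Their descent inequality also uses the constants $(L_0,L_1)$ for $f$, which is (i).

If only the client-level conditions are granted, then $f$ is $(L_0+\kappa L_1,\rho L_1)$-smooth, and our results apply with those constants. The shift in $L_0$ is then unavoidable. For even $N$, adding $\pm\kappa z$ in a new coordinate $z$ turns identical $(L_0+\kappa L_1,0)$-smooth clients into $(L_0,L_1)$-smooth ones without changing $f$ (compare Liang and Luo, 2026, Section 6).

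**Definition 2.** Let $V(a)=\{f(x):\|\nabla f(x)\|\le a\}$. The *near-critical profile* of $f$ is
$$
\Delta_f(a)=\big|V(a)\cap[f^*,f(x_0)]\big|.
$$

The set $V(a)$ is a countable union of compact sets, so it is measurable. The profile is nondecreasing and at most $\Delta$.

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** A sharper analysis of the two baselines would not suffice. With their prescribed step sizes and fixed $\sigma>0$, both move $O(\epsilon)$ per round. They therefore need $\Omega(1/\epsilon)$ rounds even on $f(x)=x^2/2$, however large $N$ and $I$ are.

Long steps with small batches remove this obstacle, but they create another. One wrong step at a large gradient can lift the iterate back above a thin band of values that was very expensive to cross. A union bound over all steps prevents this, but it adds a logarithm to the leading term of the worst-case rate. Finally, the profile is unknown, so the algorithm must decide when to stop.

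**Algorithm Design.** For $j\ge0$ put
$$
a_j=2^j\epsilon,\qquad b_j=1+\frac{1000(j+1)\sigma^2}{NIa_j^2},\qquad B_j=\lfloor b_j\rfloor,\qquad J=\min\{j:B_j=1\}.
$$
Let $\mathrm{Avg}(x,B)$ be the mean of the $NIB$ stochastic gradients obtained by querying $x$ for $B$ rounds. Each client uploads one vector per round.

Each episode descends a ladder of thresholds, increasing the batch until the estimate clears the current threshold. The confidence at rung $j$ depends on $j$ but not on the number of steps taken. If no rung is cleared, an expensive stopping test is run with a probability that keeps its expected cost fixed.

> **Algorithm 1 (LADDER).** Input: $x_0,L_0,L_1,\sigma,\epsilon$ and $\delta\in(0,1/2]$.
>
> Set $x\leftarrow x_0$ and $r\leftarrow r_0:=\lceil\ln(1/\delta)\rceil$. Repeat the following episode.
>
> 1. For $j=J,J-1,\dots,0$, compute $G_j=\mathrm{Avg}(x,B_j)$. As soon as $\|G_j\|\ge a_j$, set
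> $$x\leftarrow x-\frac{G_j}{8(L_0+L_1\|G_j\|)}$$
> and end the episode.
> 2. If no step was taken, the episode is *idle*. In that case, with probability $1/r$, run the following test: return $\hat x=x$ if $\|\mathrm{Avg}(x,rB_0)\|\le5\epsilon/2$, and otherwise set $r\leftarrow r+1$.

### 4.2 Main Results

**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$, LADDER stops almost surely. Its output satisfies*
$$
\mathbb E\|\nabla f(\hat x)\|\le3\epsilon\qquad\text{and}\qquad\mathbb P\big(\|\nabla f(\hat x)\|>3\epsilon\big)\le\delta.
$$
*For an absolute constant $C$, its number of rounds satisfies*
$$
\mathbb ER\le C\sum_{j\ge0}\Delta_f(a_j)\Big(\frac{L_0}{a_j^2}+\frac{L_1}{a_j}\Big)\Big(1+\frac{(j+1)\sigma^2}{NIa_j^2}\Big)+C\Big(1+\frac{\sigma^2}{NI\epsilon^2}\Big)\ln\frac1\delta.\tag{2}
$$

**Remark 1:** Since $\Delta_f\le\Delta$ and $j+1\le4^j$, the sum in (2) is at most $2\Delta W(\epsilon)$. Also, Lemma 1 below, applied with an exact gradient, gives $f(x)-f^*\ge\|\nabla f(x)\|^2/(16(L_0+L_1\|\nabla f(x)\|))$. Hence
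$$
\Delta_f(a)\ge\min\Big\{f(x_0)-f^*,\ \frac{a^2}{16(L_0+L_1a)}\Big\}.\tag{3}
$$
So for constant $\delta$ the last term of (2) is absorbed by the sum, unless $x_0$ is already $\epsilon$-stationary. Apart from that trivial case, (2) is at most a constant times either (1) or $\Delta W(\epsilon)$.

A deterministic budget is also possible. One can abort after $\lceil\Delta W(\epsilon)\rceil$ rounds and run the method of Liang and Luo from $x_0$. This changes the number of rounds by at most a constant factor and preserves $\mathbb E\|\nabla f(\hat x)\|\le3\epsilon$.

**Corollary 1.** *Fix any instance satisfying Assumption 1, and fix $N$, $I$ and $\delta$. Run LADDER successively with $\epsilon_k=2^{-k}$ for $k=0,1,\dots$, starting each run at the previous output. The expected total number of rounds through run $k$ is $o(W(\epsilon_k))$. In particular, it is $o(\epsilon_k^{-4})$.*

The next theorem shows that the dependence on the profile is necessary. Its oracles satisfy Assumption 1(iii), but are not required to be gradients of sample losses.

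**Theorem 2.** *There are absolute constants $c,C_1>0$ with the following property. Let $N\ge2$, $I\ge1$, $\sigma\ge0$ and $C_1\epsilon^2\le L_0\Delta$. Let $\Phi:(0,\infty)\to(0,\Delta]$ be nondecreasing, with*
$$
\Phi(a)\ge\min\{\Delta,\ C_1a^2/L_0\}.\tag{4}
$$
*Consider the instances, in any dimension, that satisfy Assumption 1 with $L_1=0$ and*
$$
\|\nabla^2f_i\|\le L_0,\qquad\|\nabla f_i\|\le3\|\nabla f\|,\qquad\Delta_f\le\Phi.
$$
*Suppose a randomized algorithm returns a $3\epsilon$-stationary point with probability at least $1/2$ on each of them. Then on one of them*
$$
\mathbb ER\ge c\sum_{j\ge0}\Phi(a_j)\,\frac{L_0}{a_j^2}\Big(1+\frac{\sigma^2}{NIa_j^2}\Big).\tag{5}
$$

**Remark 2:** By (3), the profile of every $L_0$-smooth function with gap $\Delta$ obeys (4) up to the constant. The two theorems compare as follows.

1. For $L_1=0$, the noise-free terms agree for every profile $\Phi$. Thus $\Theta(\sum_j\Phi(a_j)L_0/a_j^2)$ rounds are necessary and sufficient when $I$ is large, and local model updates cannot reduce this.
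2. The noise terms differ only by the factor $j+1$, which costs at most $O(\log(L_0\Delta/\epsilon^2))$. If $\Phi(a)/a^3$ is nonincreasing, it costs at most a factor 4. This covers the worst case and all profiles $\min\{\Delta,Ma^\alpha\}$ with $\alpha\le2$ that satisfy (4).
3. For $L_1>0$, the terms of (2) with $a_j\le L_0/L_1$ at most double. Theorem 2 does not address the $L_1$ part of the remaining terms, whose total grows at most logarithmically as $\epsilon\to0$.

### 4.3 Proof Sketch of Theorem 1

Let $h(a)=a^2/(L_0+L_1a)$, which is the order of the descent in one step at gradient norm $a$. The first lemma records how far a step descends and which values it passes through.

**Lemma 1.** *Let $G\ne0$, $x^+=x-G/(8(L_0+L_1\|G\|))$ and $m=\max\{\|\nabla f(x)\|,\|G\|\}$. Call the step accurate if $\|G-\nabla f(x)\|\le\|G\|/4$.*

(a) *If it is accurate, then $f(x)-f(x^+)\ge h(\|G\|)/16$, and $\|\nabla f\|\le\frac43\|\nabla f(x)\|$ on the segment $[x,x^+]$.*

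(b) *Otherwise, $\|G-\nabla f(x)\|\ge m/5$ and $f(x^+)-f(x)\le h(m)/4$.*

Next we assign a price to each function value. Put $w_j=b_j/h(a_j)$. Call a Borel function $w:\mathbb R\to[0,w_0]$ *admissible* if $w\ge w_j$ on $V(a_j)$ for every $j$. For such a $w$, define the potential
$$
\Psi(x)=\int_{f^*}^{f(x)}w(v)\,dv\ \ge0.
$$
The *level* of $x$ is the integer $l\ge0$ with $a_l\le\max\{\|\nabla f(x)\|,\epsilon\}<a_{l+1}$.

An accurate step from level $l$ sweeps only values in $V(a_{l+2})$, so the fall in $\Psi$ pays for the episode. An inaccurate step at scale $a_k$ may cost $16^k$ times as much, but its probability decays faster than that. Set $\beta=2^{-27}$.

**Lemma 2.** *Let $w$ be admissible. Condition on an episode starting at a point $x$ of level $l$. Let $x^+$ be its final point and $\pi$ the probability that it is idle.*

(a) *Its expected number of rounds is at most $17b_l$.*

(b) *If $l\ge1$, then $b_0\pi\le\beta b_l$.*

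(c) $b_l\le2^{15}\,\mathbb E[\Psi(x)-\Psi(x^+)]+2b_0\pi\,\mathbf 1(l=0)$.

It remains to count idle episodes at level 0. Each ends the run with probability about $1/r$, so the counter $r$ serves as a second potential.

**Lemma 3.** *For every admissible $w$, LADDER stops almost surely and*
$$
\tfrac1{18}\,\mathbb ER+2^{15}\,\mathbb E\Psi(\hat x)\le2^{15}\,\Psi(x_0)+4r_0b_0.
$$

Theorem 1 follows by taking the least admissible $w$, and Corollary 1 by taking the constant one. The lemmas are proved in Appendix B, and the main results in Appendix C.

## 5 Examples

We now evaluate (2) on some broad families. The same algorithm covers all of them, without being told which case holds.

**Proposition 1.** *Suppose Assumption 1 holds, $\delta$ is fixed and $\epsilon\le1/2$.*

(a) *If $\Delta_f(a)\le Ma^\alpha$ for $a\le1$, then*
$$
\mathbb ER=\begin{cases}O\big(\epsilon^{\alpha-2}+\frac{\sigma^2}{NI}\epsilon^{\alpha-4}\big),&0\le\alpha<2,\\[2pt] O\big(\log\frac1\epsilon+\frac{\sigma^2}{NI\epsilon^2}\big),&\alpha=2.\end{cases}
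$$
*The constants do not depend on $\epsilon,\sigma,N,I$.*

(b) *Suppose $S=\{f\le f(x_0)\}$ is bounded. If $f$ is real analytic, then (a) applies with some $\alpha>1$. If the Hessian is invertible at every critical point in $S$, then (a) applies with $\alpha=2$.*

The last case is generic in the following sense. Suppose $f$ is $C^2$ and $f(x)/\|x\|\to\infty$. Sard's theorem applied to $\nabla f$ shows that $f+\langle v,\cdot\rangle$ falls in this case for almost every $v$. Taking $I=\lceil1+\sigma^2/(N\epsilon^2\log(1/\epsilon))\rceil$ then gives, in expectation, $O(\log(1/\epsilon))$ rounds and $O(\log(1/\epsilon)+\sigma^2/(N\epsilon^2))$ gradients per client. The constant $M$ can be very large, but the bound of Remark 1 remains in force.

The synthetic task of Crawshaw et al. (2023a) is an example. There $f'(x)=4x^3-9x^2-Hx+1$ with $H\ge1$. Since $f'(0)>0>f'(1)$, this cubic has three simple roots, so $\alpha=2$. The function has a local maximum, so it satisfies no global PL inequality.

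## 6 Conclusion

We have bounded the communication cost of federated learning under relaxed smoothness by the measure of near-critical values. The bound recovers the worst-case optimal rate and is polynomially or exponentially smaller on large families of nonconvex losses. A lower bound shows that this dependence on the landscape is essentially correct for smooth losses. Two gaps remain: the factor $j+1$ in the noise term, and a lower bound for the $L_1$ terms above the scale $L_0/L_1$. The work is theoretical, and the numerical constants have not been optimized.

## A Preliminaries

The function $h$ is increasing, and $2h(a)\le h(2a)\le4h(a)$. From the definition of $b_j$,
$$
\tfrac14(b_j-1)\le b_{j+1}-1\le\tfrac12(b_j-1).
$$
Hence $b_j/4\le b_{j+1}\le b_j$, and $w_j$ is decreasing. For $i<J$ we have $b_i\ge2$, so $B_i\le2(b_i-1)$. Therefore
$$
\sum_{i=j}^JB_i\le1+4(b_j-1)\le4b_j\qquad(0\le j\le J).\tag{6}
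$$

### A.1 Auxiliary Lemmas

**Lemma 4** (compare Zhang et al., 2020b). *If $\|y-x\|\le t$, then*
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,t\,e^{L_1t}.$$

*Proof.* Let $q(s)$ be the norm of the change in the gradient after distance $s$ along the segment. Assumption 1(i) gives $q(s)\le(L_0+L_1\|\nabla f(x)\|)t+L_1\int_0^sq$. Apply Grönwall's inequality. ∎

**Lemma 5** (Pinelis, 1994, Theorem 3.5). *The mean of $n$ independent centered vectors of norm at most $\sigma$ has norm at least $t$ with probability at most $2\exp(-nt^2/(2\sigma^2))$.*

**Lemma 6.** *For probability measures $P,P'$ and an event $A$, we have $P(A)\ln(1/P'(A))\le\mathrm{KL}(P\|P')+\ln2$.*

*Proof.* Apply the data-processing inequality to $\mathbf 1_A$, and bound the binary entropy by $\ln2$. ∎

## B Proof of Lemmas in Section 4.3

### B.1 Proof of Lemma 1

Write $u=\|\nabla f(x)\|$ and $g=\|G\|$. The step has length
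$$
t=\frac{g}{8(L_0+L_1g)}\le\frac{m}{8(L_0+L_1m)},
$$
and $L_1t\le1/8$. By Lemma 4, every $y$ on the segment satisfies
$$
\|\nabla f(y)-\nabla f(x)\|\le me^{1/8}/8\le m/7.
$$

(a) Accuracy gives $3g/4\le u\le5g/4$, so $m/7\le g/4$. Thus $\|\nabla f(y)\|\le u+g/4\le4u/3$ and $\|\nabla f(y)-G\|\le g/2$. The slope of $f$ along the step is therefore at most $-g/2$, and $f$ falls by at least $gt/2=h(g)/16$.

(b) If $g\ge4u/5$, the error exceeds $g/4\ge m/5$. Otherwise it is at least $u-g>u/5=m/5$. In both cases $\|\nabla f\|\le2m$ on the segment, so $f$ rises by at most $2mt\le h(m)/4$. ∎

### B.2 Proof of Lemma 2

For the analysis, draw all of $G_0,\dots,G_J$, whether or not they are used. For $k\ge0$, let $\mathcal E_k$ be the event that $\|G_j-\nabla f(x)\|\ge a_k/5$ for some $j\le\min\{k,J\}$.

We have $NIB_j\ge1000(j+1)\sigma^2/a_j^2$, and $(j+1)4^{k-j}\ge k+1$ for $j\le k$. So Lemma 5 gives
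$$
\mathbb P(\mathcal E_k)\le2(k+1)e^{-20(k+1)}\le(2e^{-20})^{k+1}\le\beta^{k+1}.\tag{7}
$$
If $\sigma=0$, these events have probability zero.

**Parts (a) and (b).** The whole ladder costs at most $4b_0$ rounds by (6). The stopping test costs $B_0\le b_0$ rounds in expectation over its coin. This proves (a) for $l=0$.

Now let $l\ge1$ and $j=\min\{l-1,J\}$. If $\|G_j\|<a_j$, then the error of $G_j$ exceeds $a_l/2$, so $\mathcal E_l$ occurs. Outside $\mathcal E_l$, the episode therefore takes a step at rung $j$ or earlier, at a cost of at most $4b_{l-1}\le16b_l$. (If $l-1>J$, the cost is one round.) Moreover,
$$
b_0\,\mathbb P(\mathcal E_l)\le4^l\beta^{l+1}b_l\le\beta b_l.
$$
This proves (b), and it bounds the expected cost by $16b_l+5\beta b_l\le17b_l$.

**Part (c).** Consider first an accurate step with estimate $G$. By Lemma 1(a), $\|\nabla f\|\le a_{l+2}$ along the step. The intermediate value theorem then gives $[f(x^+),f(x)]\subset V(a_{l+2})$. Also $\|G\|\ge\max\{\epsilon,\frac45\|\nabla f(x)\|\}\ge a_l/2$, so $h(\|G\|)\ge h(a_{l+2})/64$. Hence
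$$
\Psi(x)-\Psi(x^+)\ge w_{l+2}\,\frac{h(a_{l+2})}{2^{10}}=\frac{b_{l+2}}{2^{10}}\ge\frac{b_l}{2^{14}}.
$$

Consider next an inaccurate step taken at rung $j$. With $m$ as in Lemma 1, choose $k$ such that $a_k\le m<a_{k+1}$. Since $m\ge\max\{\|\nabla f(x)\|,a_j\}$, we have $k\ge j$ and $k\ge l$. By Lemma 1(b), $\mathcal E_k$ occurs and
$$
\Psi(x^+)-\Psi(x)\le w_0\,h(a_{k+1})/4\le4^kb_0\le16^kb_l.
$$
By (7), an inaccurate step has probability at most $2\beta$. Its contribution to the expected rise of $\Psi$ is at most $b_l\sum_k16^k\beta^{k+1}\le2\beta b_l$.

Idle episodes leave $\Psi$ unchanged. Altogether,
$$
\mathbb E[\Psi(x)-\Psi(x^+)]\ge2^{-14}b_l(1-\pi-2\beta)-2\beta b_l\ge2^{-14}b_l\big(\tfrac34-\pi\big).
$$
For $l=0$ this gives (c) directly. For $l\ge1$, use $\pi\le\beta\le1/4$, which follows from (b). ∎

### B.3 Proof of Lemma 3

Restrict attention to the first $T$ episodes, and freeze the state once the algorithm returns. Let $x_T$ be the resulting point and $R_T$ the number of rounds used. Define three finite expectations over the episodes actually run:

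- $S$ is the expected sum of $b_l$, where $l$ is the level of the episode's starting point.
- $X$ is the expected number of idle episodes at level 0.
- $Y$ is the expected number of idle episodes at positive levels.

Summing Lemma 2 gives
$$
\mathbb ER_T\le17S,\qquad b_0Y\le\beta S,\qquad S\le2^{15}\big(\Psi(x_0)-\mathbb E\Psi(x_T)\big)+2b_0X.
$$

To bound $X$, let $\Gamma=2r$ while the algorithm runs and $\Gamma=0$ afterwards. At level 0 we have $\|\nabla f(x)\|<2\epsilon$, so by Lemma 5 a test passes with probability at least $1-2e^{-125}\ge3/4$. An idle episode at level 0 therefore lowers $\Gamma$ in expectation by at least
$$
\frac1r\Big(\frac34\cdot2r-\frac14\cdot2\Big)\ge1.
$$
Any other idle episode raises $\Gamma$ by at most 2, and the remaining episodes do not change it. Since $\Gamma\ge0$, we obtain $X\le2r_0+2Y$.

Combining these bounds,
$$
\tfrac1{18}\mathbb ER_T\le(1-4\beta)S\le2^{15}\big(\Psi(x_0)-\mathbb E\Psi(x_T)\big)+4r_0b_0.
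$$
Since $\Psi\ge0$, monotone convergence gives $\mathbb ER<\infty$. Every episode uses at least one round, so the algorithm stops almost surely and $x_T\to\hat x$. Fatou's lemma completes the proof. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 1

Take $w(v)=\max\{w_j:v\in V(a_j)\}$, with $w(v)=0$ if there is no such $j$. This weight is admissible, and
$$\Psi(x_0)\le\sum_{j\ge0}w_j\Delta_f(a_j).$$
Lemma 3 now gives (2).

Let $Z$ be the largest estimation error among the stopping tests performed. Then $\|\nabla f(\hat x)\|\le5\epsilon/2+Z$. Each value $r\ge r_0$ is used by at most one test, and that test averages at least $1000r\sigma^2/\epsilon^2$ fresh samples. For $t\ge1/4$, Lemma 5 gives
$$
\mathbb P(Z\ge t\epsilon)\le\sum_{r\ge r_0}2e^{-500rt^2}\le4e^{-500r_0t^2}.
$$
At $t=1/2$ this is at most $e^{-r_0}\le\delta$. Integrating the tail over $t\ge1/4$ gives $\mathbb EZ\le\epsilon/2$. ∎

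### C.2 Proof of Corollary 1

Let run $k$ start at $z_k$ and use $R_k$ rounds, and let $w^{(k)}$ be its value of $w_0$. Then $w^{(k)}\le1000\,W(\epsilon_k)$.

Apply Lemma 3 conditionally on $z_k$, with the constant weight $w^{(k)}$, and divide by that weight:
$$
\frac{\mathbb ER_k}{18\,w^{(k)}}+2^{15}\,\mathbb E[f(z_{k+1})-f^*]\le2^{15}\,\mathbb E[f(z_k)-f^*]+4r_0h(\epsilon_k).
$$
All these expectations are finite by induction. The inequalities telescope and $\sum_kh(\epsilon_k)<\infty$, so $\sum_k\mathbb ER_k/W(\epsilon_k)<\infty$. In particular, $\mathbb ER_k=o(W(\epsilon_k))$. Since $W(\epsilon_{k+1})\ge2W(\epsilon_k)$, the partial sums $\sum_{i\le k}\mathbb ER_i$ are also $o(W(\epsilon_k))$. ∎

### C.3 Proof of Theorem 2

We build a chain whose links shrink at a rate set by $\Phi$. Each link costs one round because of heterogeneity. A link at gradient scale $a$ also costs about $\sigma^2/a^2$ samples because of noise.

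**The chain.** Fix two smooth functions on $\mathbb R$:

- $\chi$ is nonincreasing, equal to 1 on $(-\infty,1/16]$, and equal to 0 on $[1/4,\infty)$.
- $\omega$ vanishes on $(-\infty,2]$, with $0\le\omega'\le1$ everywhere and $\omega'=1$ on $[4,\infty)$.

Take $\lambda>0$, scales $s_1\ge\dots\ge s_n>0$, and unit vectors $\theta_1,\dots,\theta_n\in\{\pm D^{-1/2}\}^D$. For $x=(x^1,\dots,x^n)\in(\mathbb R^D)^n$, set
$$
y_k=\frac{x^k}{s_k},\qquad d_k=\|y_k-\theta_k\|,\qquad d_0=0,\qquad H_k=1-\frac{\chi(d_{k-1}^2)}{1+d_k^2}.
$$
We call $H_k$ *link $k$*, and we say that $x$ *opens* $k$ if $d_k\le1/2$. Link $k$ is constant near any point that does not open $k-1$.

Split the clients into two groups, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. One group holds the odd links and the other holds the even links. If client $i$ holds link $k$, let $c_{ik}$ be $N$ divided by the size of its group. Otherwise let $c_{ik}=0$. Then $0\le c_{ik}\le3$ and $\frac1N\sum_ic_{ik}=1$. Define $x_0=0$ and
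$$
f_i(x)=\lambda\sum_{k=1}^ns_k^2\big[\omega(\|y_k\|^2)+c_{ik}H_k\big].
$$

We use three claims, which are proved in Appendix D.

**Claim 1.** *There is an absolute constant $C_0\ge1$ such that the following hold.*

(a) *$\|\nabla^2f_i\|\le C_0\lambda$ and $\|\nabla(\lambda s_k^2H_k)\|\le C_0\lambda s_k$.*

(b) *$\|\nabla f_i\|\le3\|\nabla f\|$.*

(c) *We have $\min f=0$. Given $x$, let $m$ be the first index with $d_m>1/4$, or $n+1$ if there is none. Then*
$$
f(x)\le\frac{\|\nabla f(x)\|^2}{\lambda}+5\lambda\sum_{k\ge m}s_k^2.
$$
*If $m\le n$, then also $\|\nabla f(x)\|\ge\lambda s_m/20$.*

In the next two claims the $\theta_k$ are independent and uniform, and $D$ is large in terms of the other parameters.

**Claim 2.** *With exact gradients, any algorithm has probability at most $1/4$ of stopping with $R<n$ at a point that opens $n$.*

**Claim 3.** *Let $\sigma>0$, $q_k=\lfloor\sigma^2/(200C_0^2\lambda^2s_k^2)\rfloor$ and $Q=\frac12\sum_kq_k$. Give every client the function $f$. There is an oracle satisfying Assumption 1(iii) under which any algorithm has probability at most $1/4$ of stopping with $NIR+1\le Q$ at a point that opens $n$.*

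**Choice of scales.** Set $\lambda=L_0/C_0$. A link of *type $j$* has scale $s=80a_j/\lambda$, and we write $e_j=5\lambda s^2=32000\,C_0a_j^2/L_0$.

Let $C_1=192000\,C_0$, so that $C_1a_j^2/L_0=6e_j$. Let $j^*\ge0$ be the largest $j$ with $6e_j\le\Delta$. Put $\Phi_j=\Phi(a_j)$ and $\Phi_{-1}=0$. For $0\le j\le j^*$, use
$$
n_j=1+\Big\lfloor\frac{\Phi_j-\Phi_{j-1}}{4e_j}\Big\rfloor
$$
links of type $j$, with larger types placed first. Condition (4) gives $\Phi_j\ge6e_j$ for $j\le j^*$, so
$$
\sum_{i\le j}n_ie_i\le\tfrac43e_j+\tfrac14\Phi_j\le\tfrac12\Phi_j.\tag{8}
$$

**The instances belong to the class.** Smoothness and heterogeneity follow from Claim 1. By (8), $f(0)\le\lambda\sum_ks_k^2\le\Delta$. It remains to check $\Delta_f(a)\le\Phi(a)$.

If $C_1a^2/L_0>\Delta$, then $\Phi(a)=\Delta$ and there is nothing to prove. Otherwise let $\|\nabla f(x)\|\le a$. By (4), the first term in Claim 1(c) is at most $\Phi(a)/2$. If $m=n+1$, the second term vanishes. If link $m$ has type $j$, then $a\ge\lambda s_m/20=4a_j$, and (8) bounds the second term by $\Phi_j/2\le\Phi(a)/2$. Hence $V(a)\subset[0,\Phi(a)]$, as required.

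**Counting rounds.** Since $\lambda s_k/20\ge4\epsilon$ for all $k$, Claim 1(c) shows that every $3\epsilon$-stationary point opens $n$. Let $R^*$ be the largest expected number of rounds over the finitely many instances in Claims 2 and 3.

The algorithm succeeds with probability at least $1/2$. So Claim 2 gives $n\le4R^*$. When $\sigma>0$, Claim 3 gives $Q\le4(NIR^*+1)$, and therefore
$$
\sum_k(q_k+1)=2Q+n\le8NIR^*+9n\le44NIR^*.
$$
Write $t_j=1+\sigma^2/(NIa_j^2)$. Since $\lambda s_k=80a_j$ for a link of type $j$, these two bounds show that $\sum_{j\le j^*}n_jt_j\le C'R^*$ for an absolute constant $C'$.

Finally, $t_j/e_j$ shrinks by a factor of at least 4 at each step, and $\Delta<6e_{j^*+1}$. Hence
$$
\sum_{j\ge0}\frac{\Phi_jt_j}{e_j}\le\frac43\sum_{j\ge0}\frac{(\Phi_j-\Phi_{j-1})t_j}{e_j}\le\frac43\Big(4\sum_{j\le j^*}n_jt_j+6t_{j^*}\Big)\le14\,C'R^*.
$$
The left side is the sum in (5) divided by $32000\,C_0$. ∎

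## D Deferred Proofs of Section C

If a point $x$ is independent of $\theta_k$, then
$$
\mathbb P(x\text{ opens }k)\le e^{-D/8}.\tag{9}
$$
Indeed, $d_k\le1/2$ forces $y_k\ne0$ and $\langle\theta_k,y_k/\|y_k\|\rangle\ge1/2$, and Hoeffding's inequality applies.

### D.1 Proof of Claim 1

(a) A function $z\mapsto q(\|z\|^2)$ has gradient $2q'z$ and Hessian $2q'\,\mathrm{Id}+4q''zz^\top$. So, in the variables $y$, the gradient and Hessian of $H_k$ and the Hessian of $\omega(\|y_k\|^2)$ are bounded by constants independent of $D$.

Since $s_k\le s_{k-1}$, the function $s_k^2H_k$ has gradient $O(s_k)$ and Hessian $O(1)$ in the variables $x$. Links of equal parity involve disjoint blocks, as do the $\omega$ terms. This proves (a).

(b) Differentiation gives
$$
\nabla_{x^k}f_i=\lambda s_k\big[A_k+(c_{ik}p_k+c_{i,k+1}p_k')(y_k-\theta_k)\big],
$$
where
$$
A_k=2\omega'(\|y_k\|^2)y_k,\qquad p_k=\frac{2\chi(d_{k-1}^2)}{(1+d_k^2)^2}\ge0,\qquad p_k'=-\frac{s_{k+1}^2}{s_k^2}\cdot\frac{2\chi'(d_k^2)}{1+d_{k+1}^2}\ge0,
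$$
and $p_n'=0$. Averaging over clients gives $\nabla_{x^k}f=\lambda s_kv_k$, with
$$v_k=A_k+(p_k+p_k')(y_k-\theta_k).$$

The vector $A_k$ vanishes unless $\|y_k\|>1$, so $\langle A_k,y_k-\theta_k\rangle\ge0$. All three terms in the expansion of $\|v_k\|^2$ are thus nonnegative. For $f_i$, each of them grows by a factor of at most 9. This proves (b), and it also gives
$$
\|v_k\|\ge\max\{\|A_k\|,\ p_kd_k\}.
$$

(c) Every summand of $f$ is nonnegative, and all of them vanish when $y_k=\theta_k$ for every $k$. So $\min f=0$.

For $k<m$ we have $\chi(d_{k-1}^2)=1$, $p_k\ge1$ and $\|y_k\|^2\le25/16<2$. Hence
$$\omega(\|y_k\|^2)+H_k\le d_k^2\le\|v_k\|^2.$$
For any $k$ we have $H_k\le1$ and $\omega(\|y_k\|^2)\le\|y_k\|^2\le4+\|v_k\|^2$, because $\|A_k\|=2\|y_k\|$ when $\|y_k\|\ge2$. Summing over $k$ gives the bound on $f(x)$.

Now let $m\le n$. If $\|y_m\|\ge2$, then $\|v_m\|\ge4$. Otherwise $1/4<d_m\le3$ and $\chi(d_{m-1}^2)=1$, so $\|v_m\|\ge2d_m/(1+d_m^2)^2\ge1/20$. ∎

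### D.2 Proof of Claim 2

Consider a modified run in which, during round $t$, all links $k>t$ are deleted from the oracles. Everything before round $t$ then depends only on $\theta_1,\dots,\theta_{t-1}$ and the algorithm's random seed.

A modified answer to client $i$ in round $t$ differs from the true one only if the query opens $k-1$ for some link $k>t$ held by $i$. In each such case the query is independent of $\theta_{k-1}$:

- If $k-1>t$, no retained link involves $\theta_{k-1}$.
- If $k-1=t$, client $i$ holds link $t+1$. It therefore does not hold link $t$, the only retained link involving $\theta_t$.

Likewise, an output produced within $n-1$ rounds of the modified run is independent of $\theta_n$.

By (9), outside an event of probability $(NIn^2+1)e^{-D/8}$, the two runs coincide for $n-1$ rounds and no output produced by then opens $n$. This probability is at most $1/4$ for large $D$. ∎

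### D.3 Proof of Claim 3

**The oracle.** Let $p(x)\in\{0,\dots,n\}$ be the largest index opened by $x$. The oracle returns $\nabla f(x)+\zeta$. The noise $\zeta$ has independent $\mathcal N(0,\sigma^2/(4D))$ coordinates in the blocks $\{p(x),p(x)+1\}\cap\{1,\dots,n\}$, and is zero elsewhere. If $\|\zeta\|>\sigma$, it is replaced by zero. By symmetry, this oracle satisfies Assumption 1(iii).

The probability of a replacement in the first $Q$ queries tends to zero as $D\to\infty$. It therefore suffices to prove the bound $1/5$ for untruncated Gaussian noise. We may assume $Q\ge1$.

**Reduction to one link.** List the queries sequentially, append the output as one more query, and pad the list with queries at 0. Let $\tau_k$ be the first time that a query opens an index at least $k$, with $\tau_0=0$. We must show $\mathbb P(\tau_n\le Q)\le1/5$.

Let $F_k=\{\tau_k\le\min(Q,\tau_{k-1}+q_k)\}$. On the event $\{\tau_n\le Q\}$, the indices for which $F_k$ fails have $\sum q_k\le\tau_n\le Q$. Since $\sum_kq_k=2Q$, it follows that $\sum_kq_k\mathbf 1(F_k)\ge Q$ on this event. By Markov's inequality, it suffices to show $\mathbb P(F_k)\le1/10$ for each $k$.

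**Change of measure.** Fix $k$ and define two auxiliary oracles. Both place the noise according to the largest opened index *below $k$*. The oracle $O$ deletes all links after $k$. The oracle $O'$ deletes link $k$ as well.

In a run with either oracle, let $\tau'$ be the first time a query opens $k-1$, with $\tau'=0$ if $k=1$. Put $T=\min(\lfloor Q\rfloor,\tau'+q_k)$. Let $A$ be the event that one of the first $T$ queries opens an index at least $k$.

The oracle $O$ agrees with the true oracle at points that open no index at least $k$. With coupled randomness, the two runs therefore make the same queries up to and including time $\tau_k$. Consequently, either $\tau_k<\tau'$ or $\tau_{k-1}\le\tau'$. In both cases $F_k$ implies $A$, so $\mathbb P(F_k)\le\mathbb P_O(A)$.

Under $O'$, all queries are independent of $\theta_k,\dots,\theta_n$. So (9) gives $\mathbb P_{O'}(A)\le Qne^{-D/8}$.

The event $A$ is determined by $\theta$, the seed, and the answers before time $T$. We compare the laws of these data under $O$ and $O'$. The two oracles differ only at queries that open $k-1$, and at most $q_k$ such queries occur before time $T$.

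At such a query the means differ by $\nabla(\lambda s_k^2H_k)$. This vector has norm at most $C_0\lambda s_k$ and is supported on the blocks that carry the noise. The chain rule for relative entropy gives
$$
\mathrm{KL}\le q_k\cdot\frac{(C_0\lambda s_k)^2}{2\sigma^2/(4D)}\le\frac D{100}.
$$
By Lemma 6, for large $D$,
$$
\mathbb P_O(A)\le\frac{D/100+\ln2}{D/8-\ln(Qn)}\le\frac1{10}.\qquad∎
$$

## E Proof of Proposition 1

(a) Split the sum in (2) into its noise-free part and its noise part.

In the noise-free part, the terms with $a_j>1$ total at most $2\Delta(L_0+L_1)$. The others total at most $M(L_0+L_1)\sum_{a_j\le1}a_j^{\alpha-2}$. This is $O(\epsilon^{\alpha-2})$ for $\alpha<2$ and $O(\log(1/\epsilon))$ for $\alpha=2$.

For the noise part, note that $\Delta_f(a)(L_0+L_1a)\le M'(a^\alpha+a^2)$ for all $a$, with $M'=(M+\Delta)(L_0+L_1)$. So this part is at most
$$
\frac{M'\sigma^2}{NI}\sum_{j\ge0}(j+1)\big(a_j^{\alpha-4}+a_j^{-2}\big)=O\Big(\frac{\sigma^2}{NI}\,\epsilon^{\alpha-4}\Big).
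$$
The last term of (2) is dominated by these bounds.

(b) We show that each $z\in S$ has a neighborhood on which
$$|f(x)-f(z)|\le M_z\|\nabla f(x)\|^{\alpha_z}.$$

- At a noncritical point, this holds with $\alpha_z=2$ by continuity.
- At a critical point with invertible Hessian, it holds with $\alpha_z=2$. Nearby we have $\|\nabla f(x)\|\ge c_z\|x-z\|$ for some $c_z>0$, and $|f(x)-f(z)|=O(\|x-z\|^2)$.
- For real analytic $f$, the gradient inequality of Łojasiewicz (1963) states that $|f(x)-f(z)|^\vartheta\le C_z\|\nabla f(x)\|$ near $z$ for some $\vartheta\in[1/2,1)$. Take $\alpha_z=1/\vartheta\in(1,2]$.

Cover the compact set $S$ by finitely many of these neighborhoods, and let $\alpha$ be the least of their exponents. For $a\le1$, the set $V(a)\cap[f^*,f(x_0)]$ lies in the union of the corresponding intervals $[f(z)-M_za^\alpha,\ f(z)+M_za^\alpha]$. Hence $\Delta_f(a)\le2\big(\sum_zM_z\big)a^\alpha$. ∎
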